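# The Unsafeguarded Hager–Zhang Projection Method for Constrained Lipschitz Monotone Equations Converges but Can Need Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

The two conjugate gradient projection frameworks of Liu, Huang, and Jiao are studied without their bound on the conjugate parameter, for solvable convex constrained equations whose mapping is monotone and Lipschitz on $R^n$. In the first framework, the unmodified Hager–Zhang parameter with weight $\theta>1/2$ is proven to give convergence and to reach residual $\epsilon$ within $\exp(O(\epsilon^{-2}))$ iterations. A matching lower bound $\exp(c\epsilon^{-2})$ is obtained from constrained problems of dimension $O(\epsilon^{-2})$ with a fixed, sufficiently large Lipschitz constant. Examples in the plane show that convergence can fail for each $\theta\in(1/4,1/2)$ in the first framework and for each $\theta$ in the second.

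## 1. Introduction

We are concerned with the problem

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $F:R^n\to R^n$ is monotone and Lipschitz continuous and $\Omega$ is a closed convex set containing a zero of $F$.

Many derivative-free methods for (1) combine the hyperplane projection step of Solodov and Svaiter [1] with a conjugate gradient direction. Liu, Huang, and Jiao [2] organized such methods into two frameworks. The first comes from the CG_DESCENT formula of Hager and Zhang [3] and its generalizations [4–6]. The second comes from the Gram–Schmidt construction of Cheng and Liu [7]. In both, every direction $d_k$ is a sufficient descent direction. Convergence was proven in [2] under the additional condition

$$|\beta_k|\le\gamma\,\frac{\|F(x_k)\|}{\|d_{k-1}\|} \tag{2}$$

on the conjugate parameter. This condition was enforced by a safeguard which keeps the denominator of $\beta_k$ above a multiple of $\|d_{k-1}\|$. As a result, the theory does not cover the CG_DESCENT formula itself.

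Other analyses make similar restrictions. Xiao and Zhu [8] add a multiple of the previous direction to the difference of function values in the Hager–Zhang formula, and so does the recent method of Hamiss et al. [9]. The general frameworks in [10, 11] safeguard the direction or assume $\|d_k\|=O(\|F(x_k)\|)$. We know of no earlier convergence theorem or complexity lower bound for the unmodified formula on problem (1).

In this paper, we determine what happens to both frameworks when the Hager–Zhang formula, with a weight $\theta$ on its second term, is used without a safeguard. For $\theta>1/2$, the first framework still converges. This covers the parameters of CG_DESCENT ($\theta=2$) and of Dai and Kou [12] ($\theta=1$). However, the iteration bound rises from $O(\epsilon^{-4})$ under (2) to $\exp(O(\epsilon^{-2}))$. Our main result is that the exponential bound is sharp, up to the constant in the exponent, when the dimension may grow with $1/\epsilon$ and the Lipschitz constant is a large enough multiple of the reciprocal of the initial trial step. We also show that the first framework can fail for $1/4<\theta<1/2$, although sufficient descent still holds, and that the second can fail for every $\theta$.

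Two of our mappings are defined piece by piece as the algorithm runs, following the resisting oracle idea of Nemirovsky and Yudin [13]. Counterexamples for conjugate gradient methods in minimization go back to Powell [14].

Section 2 states the algorithms. Section 3 proves convergence and the upper bound. Section 4 contains the lower bound and the two counterexamples, and Section 5 concludes.

## 2. Motivation and Algorithms

Write $F_k=F(x_k)$ and $y_k=F_{k+1}-F_k$, and let $P_\Omega$ be the Euclidean projection onto $\Omega$. Both frameworks start with $d_0=-F_0$. For $k\ge1$, they use, respectively,

$$d_k=-F_k+\beta_kd_{k-1}, \tag{3}$$

$$d_k=-F_k+\beta_k\Big(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\Big), \tag{4}$$

where

$$\beta_k=\frac{F_k^Tb_k}{a_k}-\theta\,\frac{\|b_k\|^2}{a_k^2}F_k^Td_{k-1},\qquad a_k\ne0,\quad b_k\in R^n. \tag{5}$$

Direction (4) satisfies $F_k^Td_k=-\|F_k\|^2$. For $\theta>0$, completing a square gives $\beta_kF_k^Td_{k-1}\le\|F_k\|^2/(4\theta)$, so direction (3) satisfies the known inequality

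$$F_k^Td_k\le-\Big(1-\frac1{4\theta}\Big)\|F_k\|^2. \tag{6}$$

In [2], the weight exceeds $1/2$, and (2) is obtained from $a_k\ge\delta\|d_{k-1}\|$ and $\|b_k\|\le M$, where $\delta,M>0$. The unsafeguarded choice $a_k=d_{k-1}^Ty_{k-1}$, $b_k=y_{k-1}$ gives

$$\beta_k=\frac{F_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-\theta\,\frac{\|y_{k-1}\|^2}{(d_{k-1}^Ty_{k-1})^2}F_k^Td_{k-1}. \tag{7}$$

If this denominator is exactly zero, we restart by taking $a_k=1$ and $b_k=0$.

The model algorithm is that of [2], whose line search is due to Li and Li [15].

**Algorithm 1.**

*Step 0.* The data are $x_0\in\Omega$, $\rho>0$, $\sigma,t\in(0,1)$, and a tolerance $\epsilon\ge0$. Put $k=0$.

*Step 1.* Stop if $\|F_k\|\le\epsilon$. Otherwise form $d_k$.

*Step 2.* Try $\alpha=\rho,\rho t,\rho t^2,\ldots$ until $z=x_k+\alpha d_k$ satisfies $F(z)\neq0$ and

$$-F(z)^Td_k\ge\sigma\alpha\|F(z)\|\|d_k\|^2. \tag{8}$$

Call the accepted values $\alpha_k$ and $z_k$.

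*Step 3.* Put

$$\lambda_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2},\qquad x_{k+1}=P_\Omega\big(x_k-\lambda_kF(z_k)\big).$$

Increase $k$ by one and return to Step 1.

As in [2], Algorithm 1(a) uses (3) and Algorithm 1(b) uses (4). The requirement $F(z)\ne0$ serves only to make Step 3 well defined.

With (7), a small denominator can make $d_{k+1}$ very long. We therefore work with the slope

$$m_k=-\frac{F_k^Td_k}{\|d_k\|}=\|F_k\|\cos\vartheta_k,$$

where $\vartheta_k$ is the angle between $d_k$ and $-F_k$. In Algorithm 1(a), a long $d_{k+1}$ is almost parallel to $d_k$, while a small $d_k^Ty_k$ means that the slope along $d_k$ has hardly changed. We will see that a small slope can then lose only a fraction of order $\|y_k\|^2/\|F_{k+1}\|^2$ in one iteration, and that such losses really can accumulate.

## 3. Convergence Analysis

We use the following assumptions.

**Assumption 2.** The mapping $F$ is monotone and $L$-Lipschitz continuous on $R^n$.

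These properties are stated only on $\Omega$ in [2], but they are needed at trial points, which may be infeasible.

**Assumption 3.** Problem (1) has a solution $x^*$ with $\|x_0-x^*\|\le R$.

**Assumption 4.** In (5), $\theta>1/2$, and there is $\Gamma>0$ such that

$$\|b_k\|\,d_{k-1}^Ty_{k-1}\le\Gamma|a_k|\,\|y_{k-1}\|,\qquad k\ge1.$$

The inequality holds with $\Gamma=M/\delta$ for the safeguarded parameters of [2], and with $\Gamma=1$ for (7).

The first lemma collects standard facts [1, 2]. Put $\ell_k=\lambda_k\|F(z_k)\|$.

**Lemma 5.** *Let Assumption 2 hold and let $F_k^Td_k<0$. Then Step 2 is finite, $\ell_k\ge\sigma\|z_k-x_k\|^2$, and*

$$\|x_{k+1}-x_k\|\le\ell_k\le\|z_k-x_k\|\le\frac1\sigma\min\Big\{1,\frac{m_k}{\|F(z_k)\|}\Big\}. \tag{9}$$

*Moreover, every solution $x^*$ of (1) satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\ell_k^2. \tag{10}$$

*Proof.* Finiteness follows from continuity. Condition (8) reads

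$$\sigma\|z_k-x_k\|\|F(z_k)\|\le-F(z_k)^Td_k/\|d_k\|,$$

which gives the lower bound on $\ell_k$. The right side is at most $\|F(z_k)\|$ and, by monotonicity, at most $m_k$. This proves the last inequality in (9). The other two follow from nonexpansiveness of $P_\Omega$ and the Cauchy–Schwarz inequality. Finally, monotonicity gives $F(z_k)^T(x_k-x^*)\ge\lambda_k\|F(z_k)\|^2$, and expanding $\|x_k-\lambda_kF(z_k)-x^*\|^2$ yields (10). □

The next lemma takes the place of (2). Define $c_0=1-1/(2\theta)$ and $C_0=8\theta/c_0^2$.

**Lemma 6.** *Under Assumption 4, the directions of Algorithm 1(a) satisfy*

$$m_{k+1}\ge\min\Big\{\frac{c_0}2\|F_{k+1}\|,\ \frac{m_k}{1+C_0\kappa_k^2}\Big\},\qquad\kappa_k=\frac{\Gamma\|y_k\|}{\|F_{k+1}\|}.$$

*Proof.* Write $\kappa=\kappa_k$ and

$$g=\frac{F_{k+1}}{\|F_{k+1}\|},\quad e=\frac{d_k}{\|d_k\|},\quad b=\frac{\|d_k\|}{a_{k+1}}b_{k+1},\quad m=\frac{m_k}{\|F_{k+1}\|},\quad r=-g^Te.$$

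Then $d_{k+1}/\|F_{k+1}\|=-g+Be$ with $B=g^Tb+\theta\|b\|^2r$. Assumption 4 becomes $\|b\|(m-r)\le\kappa$. Since $Br\ge-1/(4\theta)$, we have

$$1+Br\ge c_0+|B||r|. \tag{11}$$

Put $m'=m/(1+C_0\kappa^2)$. We claim that

$$|B|(m'-|r|)\le c_0/2. \tag{12}$$

Only the case $|r|<m'$ needs proof. In this case $\Delta=m-|r|$ satisfies $0<\Delta\le m-r$ and $\Delta\ge m-m'\ge C_0\kappa^2|r|$. Hence $\|b\|\le\kappa/\Delta$ and

$$|B|\Delta\le\kappa+\theta\kappa^2|r|/\Delta\le\kappa+\theta/C_0.$$

Since $m'-|r|\le\Delta/(1+C_0\kappa^2)$, it follows that

$$|B|(m'-|r|)\le\frac{\kappa+\theta/C_0}{1+C_0\kappa^2}\le\frac1{2\sqrt{C_0}}+\frac\theta{C_0}\le\frac{c_0}2.$$

Now (11) and (12) give

$$\frac{m_{k+1}}{\|F_{k+1}\|}=\frac{1+Br}{\|-g+Be\|}\ge\frac{c_0/2+|B|m'}{1+|B|}\ge\min\{c_0/2,\,m'\}.\qquad\square$$

**Theorem 7.** *Let Assumptions 2–4 hold. For $\epsilon>0$, Algorithm 1(a) stops after at most*

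$$\frac{R^2}{\sigma^2}\Big(\frac2{c_0c_1\epsilon}\Big)^4\exp\Big(\frac{4C_0\Gamma^2L^2R^2}{\epsilon^2}\Big),\qquad c_1=\min\Big\{\frac\rho2,\frac t{L(1+2\sigma R)}\Big\}, \tag{13}$$

*iterations. For $\epsilon=0$, it either stops at a solution or generates a sequence converging to one.*

*Proof.* By (10), $\sum\ell_k^2\le R^2$ and $m_k\le\|F_k\|\le LR$.

We first show that $\|z_k-x_k\|\ge c_1m_k$. If $\alpha_k=\rho$, this holds because (6) gives $\|d_k\|\ge\|F_k\|/2$. Otherwise, let $z'$ be the last rejected point, and put $\tau=\|z'-x_k\|=\|z_k-x_k\|/t$. If $L\tau>m_k$, the claim is immediate. If $L\tau\le m_k$, then $\|F(z')\|\le2LR$, and the claim follows from

$$m_k-L\tau\le-F(z')^Td_k/\|d_k\|\le2\sigma LR\tau.$$

Lemma 5 now gives

$$\sigma^2c_1^4\sum_km_k^4\le R^2. \tag{14}$$

Suppose that $\|F_k\|>\epsilon>0$ for all $k<K$. Then $\kappa_k\le\Gamma L\ell_k/\epsilon$ for $k<K-1$. Since $m_0=\|F_0\|$, Lemma 6 gives, for $k<K$,

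$$m_k\ge\frac{c_0\epsilon}2\prod_{l<k}(1+C_0\kappa_l^2)^{-1}\ge\frac{c_0\epsilon}2\exp\Big(-\frac{C_0\Gamma^2L^2R^2}{\epsilon^2}\Big).$$

Substitution in (14) shows that $K$ is at most (13).

An infinite run therefore has $\liminf\|F_k\|=0$. Its iterates are bounded, so some cluster point solves (1). By (10), the whole sequence converges to that point. □

If (2) holds, then $m_k\ge\|F_k\|/(2+2\gamma)$, and (14) gives $O(\epsilon^{-4})$ iterations. This bound is implicit in [2]. We show next that the exponential factor in (13) cannot be removed.

## 4. Worst-Case Problems

We give three families of problems. The parameter is (7) throughout.

In the first family, the iterates travel around a circle on which the residual stays large, while the directions point almost along an axis perpendicular to the circle. The slope along this axis decays slowly. The remaining variables act as a clock, which lets us prescribe that decay without losing monotonicity.

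**Problem 8.** Let $0<s\le1/2$, and let $N\ge2$ be an integer. Identify $R^{N+4}$ with the set of $x=(u,\zeta,h)$, where $u\in\mathbb C$, $\zeta=(\zeta^0,\ldots,\zeta^N)\in R^{N+1}$, and $h\in R$. With $h_+=\max\{h,0\}$, put

$$\psi_j=4^{-j}s^4,\qquad v_j(x)=(\zeta^j+h_+)_+,\qquad\pi(x)=\max_j\sqrt{\psi_j}\,v_j(x).$$

Let $\varphi:[0,\infty)\to[0,s]$ be $\frac12$-Lipschitz with $\varphi(0)=0$. Define

$$F(x)=\Big(\mathrm iu,\ \big(\psi_jv_j(x)\big)_{j=0}^N,\ \max\{h-\varphi(\pi(x)),-s\}\Big),\qquad\Omega=\{|u|\le1,\ h\le0\}.$$

Superscripts $u,\zeta,h$ denote blocks of a vector, and a superscript $j$ denotes an entry of its $\zeta$-block. The last unit vector is $e_h$.

**Lemma 9.** *The mapping in Problem 8 is monotone and $2$-Lipschitz on $R^{N+4}$, and $F(0)=0$. On $\{h\ge0\}$, it differs from $(\mathrm iu,0,h)$ by a $2s^2$-Lipschitz mapping.*

*Proof.* Clearly $F(0)=0$. Let $\Delta$ denote differences between two points. From $|\Delta v_j|\le2\|\Delta x\|$, we get $\|\Delta F^\zeta\|\le3s^4\|\Delta x\|$ and $|\Delta\varphi|\le s^2\|\Delta x\|$. Also $F^h=h-\varphi$ when $h\ge0$. Both Lipschitz statements follow.

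Put $V=(\sum_j\psi_j(\Delta v_j)^2)^{1/2}$ and $W=|\Delta F^h|$. Then $|\Delta\varphi|\le V/2$. Since $h_+=(F^h+\varphi)_+$, we also have $|\Delta h_+|\le W+V/2$. A nondecreasing $1$-Lipschitz function $f$ of a real variable $r$ satisfies $\Delta f\,\Delta r\ge(\Delta f)^2$. Applying this to $v_j$ and $F^h$, and using $(\sum\psi_j)^{1/2}\le2s^2$, we obtain

$$(\Delta F)^T\Delta x\ge V^2-2s^2V\Big(W+\frac V2\Big)+W^2-\frac{VW}2\ge\frac34V^2-VW+W^2\ge0.\qquad\square$$

**Lemma 10.** *Fix $\theta>1/4$ and $t\in(0,1)$. There are $s,C>0$, depending only on $\theta$ and $t$, with the following property. For every $N\ge2$ and $0<\sigma\le s^3$, one can choose $\varphi$ in Problem 8 and $x_0\in\Omega$ with $\|x_0\|\le C\sqrt N$ so that Algorithm 1(a), with $\rho=s^{-3}$ and tolerance zero, satisfies*

$$\|F_k\|\ge s\quad(0\le k\le4^N),\qquad d_{k-1}^Ty_{k-1}>0,\quad\beta_k>0\quad(1\le k\le4^N).$$

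*Proof.* The proof has six parts.

*(i) Notation and induction hypotheses.* Put $Z=Z_0/s$, where $Z_0=Z_0(\theta,t)\geq1$ is fixed in part (v). The number $s$ is chosen last. All estimates refer to $s\to0$ and are uniform in $N$, $k$, and $\sigma$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\theta,t,Z_0$. The relation $\asymp$ means that the ratio lies between two positive constants depending on $\theta$ and $t$ only.

There is $\nu=\nu(t)\in(0,1/4)$ such that, for all $p,\eta'>0$, the interval $[\eta',13\eta'/12]$ contains an $\eta$ with

$$|\rho t^l/\eta-p|\ge2\nu p\quad\text{for all integers }l.$$

Indeed, on a logarithmic scale, this interval contains a point at distance at least $\frac12\min\{\log(13/12),\log(1/t)\}$ from all the numbers $\rho t^l/p$. We say that such an $\eta$ is *tuned to $p$*.

We will write the directions as $d_k=D_k/\eta_k$ with $\eta_k>0$ and $\eta_0=1/s$. Put $p_k=-F_k^TD_k$ and $A=D_k^Ty_k$. By (7), $\beta_{k+1}d_k=BD_k$, where

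$$B=\frac{F_{k+1}^Ty_k}A+\theta\,\frac{\|y_k\|^2(p_k-A)}{A^2}. \tag{15}$$

We will arrange $A>0$ and $B>0$ at every step, which gives the two sign assertions of the lemma. With $\eta_{k+1}=1/B$, we then have

$$D_{k+1}=D_k-\eta_{k+1}F_{k+1},\qquad p_{k+1}=p_k-A+\eta_{k+1}\|F_{k+1}\|^2. \tag{16}$$

For $k\ge1$, write $z_k=x_k+\tau_kD_k$ and $\pi_k=\pi(x_k)$, and define

$$T_k=s^{-4}+\sum_{l=1}^{k-1}\lambda_l,\qquad E_k=\mathrm i+\frac{D_k^u}{\mathrm iu_ks^4p_k^3},\qquad Q(X+\mathrm iY)=X^2+Y^2+\frac{XY}4.$$

At stage $k\ge1$, the function $\varphi$ will be defined on $[\pi_k,\infty)$, with the range and Lipschitz constant required in Problem 8. These values will determine the run up to $x_k$ and $d_k$. For $1\le l\le k$, we will have

$$|u_l|=1,\quad h_l=0,\quad0<p_l\le s,\quad Q(E_l)\le3,\quad|\rho t^q/\eta_l-p_l|\ge\nu p_l\ \ (q\in\mathbb Z). \tag{17}$$

For $1\le l<k$, we will have

$$tp_l\le\tau_l\le p_l,\qquad\tfrac12t\nu p_l^2\le\lambda_l\le p_l^2,\qquad\eta_{l+1}\le p_l-p_{l+1}\asymp s^2p_l^5. \tag{18}$$

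*(ii) The first iteration.* Choose $\eta_1\in[s^5,2s^5]$ tuned to $s$, and take

$$x_0=\big(s\eta_1,\ (Z,\ldots,Z),\ s/2-s^{-2}\big).$$

Whatever $\varphi$ is, $F_0=(\mathrm is\eta_1,(Z\psi_j)_j,-s)$. The first trial point is

$$z_0=\big(s\eta_1(1-\mathrm i\rho),\ (Z-4^{-j}Z_0)_j,\ s/2\big).$$

Define $\varphi=s$ on $[\pi(z_0),\infty)$. Then $F^h(z_0)=-s/2$, and the other blocks of $F_0$ and $F(z_0)$ are $O(s^3)$. The left side of (8) is $s^2/2+O(s^6)$ and the right side is $O(s^3)$. So $z_0$ is accepted, and $\lambda_0=2\rho(1+O(s^4))$.

The point $x_0-\lambda_0F(z_0)$ has last coordinate $s/2+O(s^2)>0$. Its first block is $s\eta_1(1-\lambda_0\rho-\mathrm i\lambda_0)$, whose modulus is at least $2-o(1)$. Hence

$$h_1=0,\qquad|u_1|=1,\qquad u_1=-1+O(s^3),\qquad\zeta_1^j=Z-2\cdot4^{-j}Z_0+O(s).$$

At both $z_0$ and $x_1$, the maximum defining $\pi$ is attained at $j=0$. Thus $\pi(z_0)-\pi_1=(Z_0+o(1))s^2$, and the value $y_0^h=s-\varphi(\pi_1)$ is still free.

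We have $p_0=s+O(s^5)$ and $A=y_0^h+O(s^5)$. Vary $y_0^h$ so that $A$ runs through $(0,2\sqrt\theta s^3]$. Then $\|y_0\|=1+o(1)$, and (15) gives $1/B=(1+o(1))A^2/(\theta s)$. By continuity, $1/B=\eta_1$ for some $A\asymp s^3$. Take this value, and extend $\varphi$ affinely to $[\pi_1,\pi(z_0)]$. The slope is positive and $O(s)$.

By (16), $p_1=s-(1+o(1))A$ and $D_1^u=-\mathrm i\eta_1(1+u_1)=O(s^8)$. Therefore $E_1=\mathrm i+O(s)$, and (17) holds for $l=1$.

*(iii) Consequences of the hypotheses.* Suppose that stage $k<4^N$ has been reached, and write $p=p_k$. Each $\zeta_l^j$ is nonincreasing in $l$, because $F^\zeta\ge0$. So $\zeta_l^j\le Z$, and $\|F_l\|=1+o(1)$ for $l\ge1$. By (18), $\sum_{l=1}^k\eta_l\le2s$. Hence (16) gives

$$D_l=e_h+O(s),\qquad|D_l^j|\le2\psi_jZ/s\qquad(l\le k). \tag{19}$$

In particular, $1/2\le D_l^j+D_l^h\le2$. Since $Q(E)\ge\frac78|E|^2$, we also have $|E_k|<2$ and $|D_k^u|\le3s^4p^3$.

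By (18), $p_{l+1}^{-2}-p_l^{-2}\asymp s^2\lambda_l$. Together with $p_1=(1+o(1))s$, this gives

$$T_k\asymp s^{-2}p^{-2}. \tag{20}$$

For $1\le l<k$, the clock variables obey

$$\zeta_{l+1}^j=\zeta_l^j-\lambda_l\psi_j\big(\zeta_l^j+\tau_l(D_l^j+D_l^h)\big)_+, \tag{21}$$

where $\tau_l(D_l^j+D_l^h)\ge tp/2$. Thus $(\zeta_{l+1}^j+tp/2)_+\le(1-\lambda_l\psi_j)(\zeta_l^j+tp/2)_+$. Since $\psi_jT_1\le1$, we obtain

$$(\zeta_k^j+tp/2)_+=O\big(s^{-1}e^{-\psi_jT_k}\big). \tag{22}$$

The $\psi_j$ form a geometric sequence, so, uniformly in $T>0$,

$$\sum_j\psi_j^qe^{-\psi_jT}=O(T^{-q}),\qquad q=1,2,3. \tag{23}$$

It follows that $\|F_k^\zeta\|=O(sp^2)$. Expanding $p=-F_k^TD_k$ by blocks now gives

$$\varphi(\pi_k)=-F_k^h=(1+o(1))p. \tag{24}$$

*(iv) The line search and the projection.* A trial point is $z=x_k+\tau D_k$ with $\tau=\rho t^q/\eta_k$. By (19), its last coordinate is positive and $v_j(z)\ge v_j(x_k)$ for all $j$. Hence $\pi(z)\ge\pi_k$, so $F(z)$ is already defined. The Lipschitz estimate of Lemma 9 and (19) give

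$$F(z)=F_k+\tau e_h+O(s\tau),\qquad-F(z)^TD_k=p-(1+o(1))\tau.$$

Condition (8) is $-F(z)^TD_k\ge\sigma\tau\|F(z)\|\|D_k\|^2$. It fails for $\tau\ge(1+\nu)p$, which includes the first trial, and it holds for $\tau\le(1-\nu)p$. By (17), no trial lies strictly between these values. Therefore $tp\le\tau_k\le(1-\nu)p$. As $\|F(z_k)\|=1+o(1)$, the number $\lambda=\lambda_k$ satisfies $\frac12t\nu p^2\le\lambda\le p^2$. Also, (21) holds for $l=k$.

By (24), $F^h(z_k)=\tau_k-p+o(p)<0$, so $h_{k+1}=0$. Before projection, the first block of the new point is

$$u_k-\mathrm i\lambda(u_k+\tau_kD_k^u)=u_k\big(1-\mathrm i\lambda+O(\lambda^3)\big).$$

Its squared modulus is $1+\lambda^2+O(\lambda^3)>1$. Hence

$$|u_{k+1}|=1,\qquad u_{k+1}=u_k\big(1-\mathrm i\lambda+O(\lambda^2)\big). \tag{25}$$

If $\zeta_k^j\le0$, then $y_k^j=0$. Otherwise, by (21) and (22),

$$|y_k^j|\le\lambda\psi_j^2(\zeta_k^j+2p)=O\big(s^{-1}\lambda\psi_j^2e^{-\psi_jT_k}\big).$$

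Using (19), (20), and (23), we get $\|y_k^\zeta\|=o(\lambda)$ and $(D_k^\zeta)^Ty_k^\zeta=O(s^3p^8)$. Moreover, $|y_k^u|=(1+o(1))\lambda$ and $|D_k^u||y_k^u|=O(s^4p^5)$. Consequently,

$$A=D_k^hy_k^h+O(s^4p^5),\qquad y_k^h=\varphi(\pi_k)-\varphi(\pi_{k+1}), \tag{26}$$

where the error term does not depend on $y_k^h$.

*(v) Extension of $\varphi$.* We first show that the clock has moved far enough. We have $\psi_0T_{k+1}\ge1$ and $\psi_NT_{k+1}\le4^{-N}+s^4\le1/4$. So some $j$ satisfies $1/16<\psi_jT_{k+1}\le1/4$. For this index, (21) gives $\zeta_{k+1}^j\ge\zeta_1^j-(Z+1)/4\ge Z/2$. Hence

$$\pi_{k+1}\ge\frac Z{8\sqrt{T_{k+1}}}\asymp Z_0p.$$

Now let $j$ attain the maximum defining $\pi_{k+1}$. Then $\sqrt{\psi_j}\ge\pi_{k+1}/Z$, and (21) gives

$$\pi_k-\pi_{k+1}\ge\sqrt{\psi_j}(\zeta_k^j-\zeta_{k+1}^j)\ge\lambda\psi_j\pi_{k+1}\ge\frac{\lambda Z}{512\,T_{k+1}^{3/2}}\asymp Z_0s^2p^5.$$

The constants in $\asymp$ do not depend on $Z_0$. We fix $Z_0$ so large that

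$$\pi_{k+1}\ge4p,\qquad\pi_k-\pi_{k+1}\ge6\sqrt\theta\,s^2p^5. \tag{27}$$

Write $E_k=X+\mathrm iY$. Since $|X|<2$, there is $w\in[0,1/8]$ for which

$$\eta_{k+1}=s^4p^3\lambda\,(1+X/4+w) \tag{28}$$

is tuned to $p$. We show that this value of $1/B$ can be realized.

Vary $y_k^h$ in (26) so that $A$ runs through $(0,2\sqrt\theta s^2p^5]$. Throughout this range, $\|y_k\|=(1+o(1))\lambda$, and the first term in (15) is $O(s^2p^2)$ times the second. Thus

$$1/B=(1+o(1))\frac{A^2}{\theta\lambda^2p}.$$

This continuous function of $A$ tends to zero at the left endpoint and exceeds $3s^4p^3\lambda$ at the right endpoint. So it takes the value (28), and there

$$A^2=(1+o(1))\,\theta s^4p^4\lambda^3(1+X/4+w).$$

In particular, $A\asymp s^2p^5$. The constants here come only from the explicit bounds on $\lambda/p^2$, $X$, and $w$, so they do not deteriorate during the induction.

By (26), $y_k^h=(1+o(1))A$. Put $\varphi(\pi_{k+1})=\varphi(\pi_k)-y_k^h$, and interpolate affinely. By (24) and (27), the new values lie in $(0,s]$ and the new slope lies in $(0,1/2]$. Since $\eta_{k+1}=O(s^4p^5)$, formula (16) gives

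$$p_k-p_{k+1}=(1+o(1))A\ge\eta_{k+1}.$$

This completes (18) for $l=k$. Since $p_{k+1}=(1+o(1))p$, it also gives (17) for $l=k+1$, except for the bound on $Q$.

*(vi) The bound on $Q$.* We have $(p_k/p_{k+1})^3=1+O(\lambda^2)$. From (16), (25), and (28),

$$E_{k+1}-\mathrm i=(E_k-\mathrm i)(1+\mathrm i\lambda)-\lambda(1+X/4+w)+O(\lambda^2).$$

Equivalently, $E_{k+1}=E_k+\lambda(\mathrm iE_k-X/4-w)+O(\lambda^2)$. Expanding $Q$ gives

$$\begin{aligned}Q(E_{k+1})&=\Big(1-\frac\lambda4\Big)Q(E_k)-\lambda w\Big(2X+\frac Y4\Big)+O(\lambda^2)\\&\le3-\frac34\lambda+\frac9{16}\lambda+O(\lambda^2)\le3.\end{aligned}$$

This closes the induction.

At stage $K=4^N$, (24) and (27) give $0<\varphi(\pi_K)\le\pi_K/2$. We extend $\varphi$ linearly to $\varphi(0)=0$, which changes none of the values used by the algorithm. Finally, $\|F_0\|\ge s$, $\|F_k\|\ge|u_k|=1$ for $1\le k\le K$, and $\|x_0\|\le C\sqrt N$ with $C$ depending only on $s$ and $Z_0$. □

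**Theorem 11.** *Fix $\theta>1/4$ and $t\in(0,1)$. There are $\Lambda,c>0$, depending only on $\theta$ and $t$, with the following property. Let $\rho,R>0$, $\sigma\in(0,1)$, and $L=\Lambda/\rho$. For every sufficiently small $\epsilon>0$, there are a problem of dimension $O(L^2R^2/\epsilon^2)$ and a starting point satisfying Assumptions 2 and 3 for which Algorithm 1(a) with (7) needs at least*

$$\exp\big(cL^2R^2/\epsilon^2\big)$$

*iterations.*

*Proof.* Take $s$ and $C$ from Lemma 10. Put

$$\Lambda=2s^{-3},\qquad\omega=L/2,\qquad r=\frac{2\epsilon}{\omega s},\qquad N=\Big\lfloor\frac{R^2}{C^2r^2}\Big\rfloor.$$

For small $\epsilon$, we have $N\ge3$ and $\sigma r\le s^3$. Apply Lemma 10 with $\sigma r$ in place of $\sigma$, and define

$$\tilde F(x)=\omega rF(x/r),\qquad\tilde\Omega=r\Omega,\qquad\tilde x_0=rx_0.$$

Then $\tilde F$ is monotone and $L$-Lipschitz, the origin is a solution, and $\|\tilde x_0\|\le R$.

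Parameter (7) is unchanged by this scaling. The line search for $\tilde F$ with parameters $(\rho,\sigma,t)$ corresponds to that for $F$ with $(\omega\rho,\sigma r,t)$, and $\omega\rho=s^{-3}$. Hence the iterates are $rx_k$. Their residuals are at least $\omega rs=2\epsilon$ for $k\le4^N$. Since $4^N\ge e^{N+1}$, the claim holds with $c=s^2/(16C^2)$. □

For $\theta>1/2$ and $L=\Lambda/\rho$, Theorems 7 and 11 show that the logarithm of the worst-case iteration count has exact order $L^2R^2/\epsilon^2$ as $\epsilon\to0$. For any larger fixed $L$, its order in $\epsilon$ is still $\epsilon^{-2}$.

In the example, $d_{k-1}^Ty_{k-1}>0$ and $\beta_k>0$. The lower bound therefore survives restarts at nonpositive denominators, the truncation $\max\{\beta_k,0\}$, and the negative lower truncation used in [3].

Sufficient descent in (6) needs only $\theta>1/4$. The next problem shows that the constant $1/2$ in Assumption 4 nevertheless cannot be lowered.

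**Problem 12.** Let $\Omega=R_+^2$ and $F(\xi,h)=(2\xi+h,\ \xi+2h)$.

**Theorem 13.** *Let $1/4<\theta<1/2$, and fix $\rho,\sigma,t$. There is $X_0$ such that, on Problem 12, Algorithm 1(a) with (7) and tolerance zero converges to a nonsolution from every $x_0=(X,Y)$ with $X>X_0$ and $t/(4\sigma)<Y<t/(3\sigma)$.*

*Proof.* Estimates refer to $X\to\infty$ and are uniform in $Y$. Write $x_k=(\xi_k,h_k)$.

In the first line search, every trial farther than $1/\sigma$ from $x_0$ is rejected, and this includes the first trial. At the remaining trials, $F(z)=F_0+O(1)$, so (8) holds whenever $\|z-x_0\|\le0.9/\sigma$. Hence $\|z_0-x_0\|\ge0.9t/\sigma$. The second entry of $\lambda_0F(z_0)$ is therefore at least $(0.9/\sqrt5-o(1))t/\sigma>Y$. Thus $h_1=0$ and $X-1/\sigma\le\xi_1<X$.

The vector $-y_0$ is a positive combination of $(2,1)$ and $(1,2)$. Its angle $\chi$ with $F_1=\xi_1(2,1)$ thus satisfies $\cos\chi\ge4/5$. Since $d_0=-F_1+O(1)$, formula (7) gives

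$$\beta_1=-1+\theta/\cos^2\chi+o(1)\in[-2,-1/5].$$

The component of $d_0$ perpendicular to $(2,1)$ has length $3Y/\sqrt5$, and $\|d_1\|=O(X)$. So $\tan\vartheta_1\ge c'/X$ for a constant $c'>0$.

Suppose that $k\ge1$, $h_k=0$, and $\xi_k\ge X/2$. By (9), $F(z_k)=\xi_k(2,1)+O(1)$. Both entries are positive, so $h_{k+1}=0$, and (9) gives

$$0<\xi_k-\xi_{k+1}\le2\sigma^{-1}\cos\vartheta_k.$$

Now $y_k$ is a nonzero multiple of $F_{k+1}$, and (7) reduces to

$$\beta_{k+1}=(1-\theta)\frac{\|F_{k+1}\|^2}{F_{k+1}^Td_k}.$$

Consequently $F_{k+1}^Td_{k+1}=-\theta\|F_{k+1}\|^2$. Comparing components perpendicular to $(2,1)$ yields

$$\tan\vartheta_{k+1}=\frac{1-\theta}\theta\tan\vartheta_k.$$

As long as $\xi_k\ge X/2$, the total decrease from $\xi_1$ is therefore at most

$$\frac2\sigma\sum_{k\ge1}\min\Big\{1,\ \frac X{c'}\Big(\frac\theta{1-\theta}\Big)^{k-1}\Big\}=O(\log X).$$

For large $X$, induction shows that $\xi_k\ge X/2$ for all $k$. The iterates converge to $(X-O(\log X),0)$, whereas the only solution is the origin. □

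The last problem separates the two frameworks.

**Problem 14.** Let $\varphi:R\to R$ be $2$-Lipschitz with $\varphi(0)=0$. Take

$$F(\xi,h)=\big(\xi,\ 6h+\varphi(\xi+2|h|)\big),\qquad\Omega=R\times\{0\}.$$

This mapping is Lipschitz and vanishes at the origin. It is strongly monotone, because

$$(\Delta F)^T\Delta x\ge(\Delta\xi)^2-2|\Delta\xi\,\Delta h|+2(\Delta h)^2.$$

**Theorem 15.** *For every real $\theta$ and all $\rho,\sigma,t$, one can choose $\varphi$ and $x_0$ in Problem 14 so that Algorithm 1(b) with (7) and tolerance zero converges to a nonsolution, with $d_k^Ty_k>0$ for all $k$.*

*Proof.* Take $x_0=(X,0)$ with $X$ large, and put $\varphi=X$ on $[X,\infty)$. Suppose that $x_k=(\xi_k,0)$, that $\varphi$ is defined and $2$-Lipschitz on $[\xi_k,\infty)$, and that

$$\cos\vartheta_k\le10^{-k},\qquad0\le X-\xi_k\le2\sigma^{-1}\sum_{l<k}10^{-l}.$$

These conditions hold for $k=0$.

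We have $F_k=(X,X)+O(1)$. The direction $d_0$ is parallel to $(1,1)$. For $k\ge1$, the direction $d_k$ is within $7^\circ$ of $\pm(1,-1)$. In both cases, $|d_k^\xi|<2|d_k^h|$. Every trial point therefore satisfies $\xi+2|h|\ge\xi_k$, so the line search uses only values already defined. By (9), $F(z_k)=(X,X)+O(1)$ and

$$0<\xi_k-\xi_{k+1}\le2\cdot10^{-k}/\sigma.$$

Extend $\varphi$ to $[\xi_{k+1},\xi_k]$ with slope $\mu\in(-2,2)$. Then $y_k=-(\xi_k-\xi_{k+1})(1,\mu)$, and $d_k^Ty_k$ changes sign at $\mu^*=-d_k^\xi/d_k^h\in(-2,2)$.

At $\mu=\mu^*$, we have $F_{k+1}^Td_k=-\|F_k\|^2\ne0$. Also, $F_{k+1}$ is not parallel to $d_k$. For $k=0$, this follows from $F_1=-d_0+y_0$ with $0\ne y_0\perp d_0$. For $k\ge1$, it follows from the angles above. Since we are in the plane, $F_{k+1}^Ty_k\ne0$ as well.

Hence $|\beta_{k+1}|\to\infty$ as $\mu\to\mu^*$, whether or not $\theta=0$. By (4), $\cos\vartheta_{k+1}\to0$. Choose $\mu$ on the side of $\mu^*$ where $d_k^Ty_k>0$, and so close to it that $\cos\vartheta_{k+1}\le10^{-k-1}$. This closes the induction.

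The sequence $\xi_k$ decreases to some $\xi_\infty\ge X-3/\sigma$, and $\varphi(\xi_k)$ tends to a value $X+O(1)$. Extend $\varphi$ to $(-\infty,\xi_\infty]$ by the line through the origin with this endpoint value. Its slope is $1+o(1)$, so $\varphi$ is admissible in Problem 14. The limit $(\xi_\infty,0)$ is not a solution. □

For $\theta=0$, this run is also a run of Method 6 of [2] with fixed $\rho$ and with its safeguard constant set to zero. That safeguard is therefore indispensable.

## 5. Conclusions

We examined how far the convergence theory of [2] extends beyond condition (2), for solvable problems with a monotone Lipschitz mapping on $R^n$. With the unmodified Hager–Zhang parameter, the first framework converges for $\theta>1/2$. For $1/4<\theta<1/2$, it fails from an open set of starting points on a symmetric positive definite linear system. The second framework can fail for every $\theta$.

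Where convergence survives, removing the safeguard raises the worst-case iteration count from $O(\epsilon^{-4})$ to $\exp(\Theta(\epsilon^{-2}))$, provided that $\rho L$ is large enough and the dimension is unrestricted.

These results concern exact arithmetic and the fixed initial trial step of Algorithm 1, and all three examples use the constraint. We leave open the case $\theta=1/2$, and the worst-case complexity when $\Omega=R^n$ or the dimension is fixed.

## References

[1] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Kluwer, 1999.

[2] S.-Y. Liu, Y.-Y. Huang, and H.-W. Jiao, "Sufficient descent conjugate gradient methods for solving convex constrained nonlinear monotone equations," *Abstract and Applied Analysis*, vol. 2014, Article ID 305643, 2014.

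[3] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, pp. 170–192, 2005.

[4] W. W. Hager and H. Zhang, "A survey of nonlinear conjugate gradient methods," *Pacific Journal of Optimization*, vol. 2, pp. 35–58, 2006.

[5] G. Yu, L. Guan, and W. Chen, "Spectral conjugate gradient methods with sufficient descent property for large-scale unconstrained optimization," *Optimization Methods & Software*, vol. 23, pp. 275–293, 2008.

[6] Y.-H. Dai, "Nonlinear conjugate gradient methods," in *Wiley Encyclopedia of Operations Research and Management Science*, Wiley, 2011.

[7] W. Cheng and Q. Liu, "Sufficient descent nonlinear conjugate gradient methods with conjugacy condition," *Numerical Algorithms*, vol. 53, pp. 113–131, 2010.

[8] Y. Xiao and H. Zhu, "A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing," *Journal of Mathematical Analysis and Applications*, vol. 405, pp. 310–319, 2013.

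[9] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[10] M. L. N. Gonçalves and T. C. Menezes, "A framework for convex-constrained monotone nonlinear equations and its special cases," Optimization Online, 2021.

[11] J. Jin, H. Wang, and K. Deng, "Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations," arXiv:2403.14924, 2024.

[12] Y.-H. Dai and C.-X. Kou, "A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search," *SIAM Journal on Optimization*, vol. 23, pp. 296–320, 2013.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066, pp. 122–141, Springer, 1984.

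[15] Q. Li and D.-H. Li, "A class of derivative-free methods for large-scale nonlinear monotone equations," *IMA Journal of Numerical Analysis*, vol. 31, pp. 1625–1635, 2011.
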